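# On repeatedly exporting a control policy across a fleet of linear Gaussian systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A policy synthesized from examples can supply the examples for another system. We study what happens when this is repeated, with each system minimizing the Kullback-Leibler divergence from the closed loop of its predecessor. We consider finitely many stabilizable linear Gaussian systems with $m$ unconstrained inputs, no two of which share a sinusoidal trajectory. The horizon tends to infinity, and the first example is a linear Gaussian policy that stabilizes its own system. Suppose that some gain makes the closed loops share a quadratic Lyapunov function, or gives them joint spectral radius below $1/(1+\sqrt m)$. We prove that, under cyclic export, all but $O(\sqrt T)$ of the first $T$ policies then stabilize every system, however far apart the systems are. For arbitrary orders, $O(\sqrt T)$ policies fail to stabilize the next system, and this rate is attained. Conversely, let $\lambda_m$ be the maximal projection constant in dimension $m$. For every bound above $1/(1+\lambda_m)$ on the joint spectral radius, we construct a fleet for which only finitely many exported policies stabilize all the systems, whatever the example. The critical radius is therefore exactly $1/2$ for one input, and of order $1/\sqrt m$ in general.

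## 1 Introduction

Learning from demonstrations replaces the design of a cost with the choice of an example. Gagliardi and Russo (2022) formalize this as minimizing the Kullback-Leibler (KL) divergence between the closed loop of the controlled system and the closed loop that produced the example. The two systems may differ. The authors observe that a synthesized policy can thus be *exported*, by letting it generate examples for a system with different actuation.

We ask what happens if the export is repeated. Each system adapts the inherited policy to its own dynamics and keeps no record of the earlier systems. One might expect each adaptation to undo the previous ones. We show that, under explicit conditions, the fleet instead learns a gain that stabilizes all its members, although none of them has this objective. We first review the related work.

**Iterated probabilistic design.** Control by KL minimization goes back to Kárný (1996). Rawlik et al. (2012) and Lefebvre (2022) reuse the optimal policy as the next reference, and thereby recover the optimal control for a given cost. Bhole et al. (2026) analyze a related iteration for adaptive linear quadratic regulation (LQR). These works concern one system and an external cost. Here there are several systems, and the only cost is the mismatch between consecutive ones. Imitation under such a mismatch has been studied for a single transfer, see e.g. Gangwani and Peng (2020).

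**Learning a common gain.** A gain with a common quadratic Lyapunov function can be computed from linear matrix inequalities (Boyd et al., 1994). Polyak and Tempo (2001) and Liberzon and Tempo (2004) treat such inequalities one system at a time, by updating a candidate Lyapunov matrix. For methods that update the policy itself, the closest guarantees we know require similar systems. Wang et al. (2023) assume small heterogeneity and an initial common stabilizing gain. Fujinami et al. (2025) remove the second assumption by discount annealing, and leave the relaxation of the first open. Heterogeneity conditions also appear in Fujinami et al. (2026) and Pasdar and Adib Yaghmaie (2026). These papers also optimize an average LQR cost, which we do not attempt.

### Contributions of this paper

For linear Gaussian systems satisfying the nondegeneracy condition in Assumption 1, and a stabilizing linear Gaussian example:

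- we prove that cyclic export yields common stabilizing gains at all but $O(\sqrt T)$ of the first $T$ steps, if the fleet is quadratically stabilizable or some gain gives it joint spectral radius below $1/(1+\sqrt m)$. No heterogeneity bound, initial common gain or step size is needed. The second condition covers fleets that are not quadratically stabilizable;
- we show that the constant $1/(1+\sqrt m)$ is optimal for $m=1$ and has the optimal order in $m$;
- under the same conditions, we show that the worst-case number of policies that fail to stabilize the next system, over all orders of export, has order $\sqrt T$.

Sections 2 and 3 give the preliminaries and the problem. Section 4 contains the results, with three proofs deferred to the appendix. An algorithm, two examples and the conclusions follow in Sections 5–7.

## 2 Mathematical Preliminaries

The Euclidean norm is $|\cdot|$ and the spectral norm is $\|\cdot\|$. We identify a real symmetric matrix $Z$ with the form $Z(v)=v^*Zv$ on complex vectors. If $Z\succeq0$, we write $|v|_Z=Z(v)^{1/2}$. State-input pairs are $\xi=(x,u)$, with $x$ of dimension $n$ and $u$ of dimension $m$. The symbols $[\cdot]_u$ and $[\cdot]_{uu}$ denote input blocks. A gain $K$ *stabilizes* $(A,B)$ if $A+BK$ has spectral radius below one. We set
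$$h(F)=\sum_\mu\ln\max\{1,|\mu|\},$$
where $\mu$ runs over the eigenvalues of $F$, with multiplicity.

### 2.1 The Riccati recursion

We use the following standard result, see e.g. Lancaster and Rodman (1995).

**Property 1.** *Let $(A,B)$ be stabilizable, and let $\Lambda\succeq0$ be a form in $(x,u)$ with $[\Lambda]_{uu}\succ0$. Suppose that no complex $(x,u)\ne0$ satisfies both $\Lambda(x,u)=0$ and $Ax+Bu=zx$ with $|z|\ge1$. Then the recursion*
$$P^{(0)}=0,\qquad P^{(j+1)}(x)=\min_u\{\Lambda(x,u)+P^{(j)}(Ax+Bu)\}\tag{1}$$
*converges to a fixed point $P\succeq0$. The minimizer for $P$ is $u=Kx$ with $K$ stabilizing, and $P(x)$ is the least infinite-horizon cost from $x$ for the stage cost $\Lambda$.*

### 2.2 Joint spectral radius and projection constants

The *joint spectral radius* of $F_1,\dots,F_N$ is the infimum of the numbers $r$ for which some norm satisfies $\|F_ix\|_\circ\le r\|x\|_\circ$ for all $i$ and $x$ (Rota and Strang, 1960).

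For an $m$-dimensional subspace $\mathcal Y$ of $(\mathbb R^d,\|\cdot\|_\infty)$, consider the least norm of a linear projection onto $\mathcal Y$. The *maximal projection constant* $\lambda_m$ is the supremum of this quantity over $d$ and $\mathcal Y$. It is known that $\lambda_1=1$, $\lambda_2=4/3$ and $\lambda_3=(1+\sqrt5)/2$, see Deręgowska and Lewandowska (2022) and references therein. Moreover, $\lambda_m\ge\sqrt{2m/\pi}$ (Rutovitz, 1965) and $\limsup_m\lambda_m/\sqrt m=1$ (König, 1985).

## 3 Formulation of the Export Problem

A *fleet* consists of $N\ge2$ systems with transition densities
$$f_i(x_k\mid u_k,x_{k-1})=\mathcal N(A_ix_{k-1}+B_iu_k,\,W_i),\qquad W_i\succ0.$$
We write $\Gamma_i=[A_i\ B_i]$. For $|z|=1$, a complex pair $\xi=(x,u)$ is a *$z$-sinusoid* of system $i$ if $\Gamma_i\xi=zx$.

**Assumption 1.** Each $(A_i,B_i)$ is stabilizable. For $i\ne j$ and $|z|=1$, systems $i$ and $j$ have no nonzero common $z$-sinusoid.

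By compactness, there is then $\kappa>0$ such that, for all $i\neq j$ and every sinusoid $\xi$ of system $i$,
$$|(\Gamma_i-\Gamma_j)\xi|^2_{W_j^{-1}}\ge\kappa|\xi|^2.\tag{2}$$

**Remark 1.** The second part of the assumption says that any sustained oscillation distinguishes two members of the fleet. It requires $m\le n$, and it places no upper bound on $\|\Gamma_i-\Gamma_j\|$.

A *policy* $(K,R)$, with precision $R\succ0$, draws the input from $\mathcal N(Kx,R^{-1})$. A *schedule* is a sequence of systems $i_0,i_1,\dots$ with $i_t\ne i_{t-1}$. It is *cyclic* if it repeats a fixed ordering of the fleet. An *example* is a policy $(K_0,R_0)$ such that $K_0$ stabilizes system $i_0$.

### 3.1 The export problem

At export $t\ge1$, let $g$ be the trajectory density of system $i_{t-1}$ under the policy $(K_{t-1},R_{t-1})$. System $i_t$ chooses randomized feedback policies that minimize
$$\mathcal D_{\rm KL}(f\|g)=\int f\ln(f/g)$$
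over a finite horizon, where $f$ is its own trajectory density from the same initial distribution. This is Problem 1 of Gagliardi and Russo (2022) with only the normalization constraint. The *exported policy* $(K_t,R_t)$ is the limit of the first optimal policy as the horizon tends to infinity. Lemma 1 shows that it exists and has this form. All densities are taken to be known exactly.

**Problem 1.** Determine when, and how often, the gain $K_t$ stabilizes the systems other than $i_t$.

## 4 Technical Results

Assumption 1 is in force throughout. We first describe one export and show that a failure to stabilize is expensive (Lemmas 1–3). Theorem 1 then follows from a bound on the total expense, and Theorem 2 shows its limits. Define
$$M_t(\xi)=|u-K_tx|^2_{R_t},\qquad Q_t(\xi)=|(\Gamma_{i_t}-\Gamma_{i_{t-1}})\xi|^2_{W_{i_{t-1}}^{-1}}.$$

**Lemma 1.** *Every export is well defined, and $K_t$ stabilizes system $i_t$. Let $P_t$ be the optimal infinite-horizon cost of system $i_t$ for the stage cost $M_{t-1}+Q_t$, and put $H_t=Q_t+\Gamma_{i_t}^\top P_t\Gamma_{i_t}$. Then, for all $\xi=(x,u)$,*
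$$M_t(\xi)+P_t(x)=M_{t-1}(\xi)+H_t(\xi).\tag{3}$$

*Proof:* See the appendix. □

We use two consequences of (3). Viewed as a matrix identity, its last $m$ rows give
$$R_t(u-K_tx)=R_{t-1}(u-K_{t-1}x)+[H_t\xi]_u,\qquad R_t=R_{t-1}+[H_t]_{uu}.\tag{4}$$
If $\xi$ is a sinusoid of system $i_t$, then $P_t(\Gamma_{i_t}\xi)=P_t(x)$, and so
$$M_t(\xi)=M_{t-1}(\xi)+Q_t(\xi).\tag{5}$$
This is a form of the return difference identity of Kalman (1964).

**Lemma 2.** *For $t\ge1$ we have $R_t\succeq R_{t-1}+\kappa I$.*

*Proof:* Fix $v\in\mathbb R^m$. Let $\xi_0=(0,v)$ and, for $k\ge1$, let $x_k=\Gamma_{i_t}\xi_{k-1}$ and $\xi_k=(x_k,K_tx_k)$. By (3), $P_t(x_k)\ge Q_t(\xi_k)+P_t(x_{k+1})$ for $k\ge1$. Hence $H_t(\xi_0)\ge\sum_{k\ge0}Q_t(\xi_k)$.

The sequence decays geometrically and starts from the zero state. Therefore $\sum_k\xi_kz^{-k}$ is a $z$-sinusoid of system $i_t$ for each $|z|=1$. Parseval's identity and (2) give
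$$H_t(\xi_0)\ge\kappa\sum_k|\xi_k|^2\ge\kappa|v|^2.$$
The claim follows from (4). □

**Lemma 3.** *Let $0\le t<s$. If $K_t$ does not stabilize system $i_s$, then*
$$\sum_{j=t+1}^s\|H_j\|\ge\kappa\sqrt s.$$

*Proof:* The gain $K_s$ stabilizes system $i_s$. By continuity, there is $\theta\in(0,1]$ for which the closed loop under $K=K_s+\theta(K_t-K_s)$ has an eigenvalue of modulus one. Let $x$ be a corresponding eigenvector, and put $\xi=(x,Kx)$ and $\delta=(K_t-K_s)x$. Since $\xi$ is a sinusoid, (5) and (2) give
$$\theta^2|\delta|_{R_s}^2=M_s(\xi)\ge\kappa|\xi|^2.$$

Let $\bar H=\sum_{j=t+1}^sH_j$. Summing (4) at $\xi$ yields
$$\theta R_s\delta+(1-\theta)R_t\delta=[\bar H\xi]_u.$$
Multiplying by $\delta^*$ gives $\theta|\delta|^2_{R_s}\le|\delta|\,\|\bar H\|\,|\xi|$. Combining the two inequalities, we obtain
$$\|\bar H\|\ge\sqrt\kappa\,|\delta|_{R_s}/|\delta|.\tag{6}$$
Finally, $R_s\succeq\kappa sI$ by Lemma 2. □

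We can now state the main result.

**Theorem 1.** *Let Assumption 1 hold. Suppose that, for some gain $K^\star$, the matrices $F_i=A_i+B_iK^\star$ satisfy one of the following:*

- **(C1)** *there is $X\succ0$ with $F_iXF_i^\top\prec X$ for all $i$;*
- **(C2)** *their joint spectral radius is smaller than $1/(1+\sqrt m)$.*

*Then, for every example, there is a constant $c$ such that the following hold for every schedule and every $T\ge1$.*

**(R1)** *The precision grows linearly: $\kappa TI\preceq R_T-R_0\preceq cTI$.*

**(R2)** *For each $L\ge1$, the number of $t\in\{0,\dots,T-1\}$ for which $K_t$ fails to stabilize at least one of the systems $i_{t+1},\dots,i_{t+L}$ is at most*
$$\frac{2cL}{\kappa}\sqrt{T+L}.$$
*In particular, under a cyclic schedule, all but $O(\sqrt T)$ of the first $T$ gains stabilize the whole fleet.*

**(R3)** *The total inherited instability is logarithmic:*
$$\sum_{t=1}^Th(A_{i_t}+B_{i_t}K_{t-1})\le\frac m2\ln\big(1+cT\|R_0^{-1}\|\big).$$

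*Proof:* Put $S_T=\sum_{t=1}^T\|H_t\|$. Steps 1 and 2 prove, under (C1) and (C2) respectively, that
$$S_T\le cT\quad\text{for all }T\ge1.\tag{7}$$
Steps 3 and 4 derive the conclusions. Let $a$ be the largest value of $\|Q_t\|$ over all pairs of systems, and let $b=\max_i\|\Gamma_i\|^2$. Then $\|H_t\|\le a+b\|P_t\|$.

**Step 1.** Assume (C1), and scale $X$ so that $F_iXF_i^\top\preceq X-I$. For $x\sim\mathcal N(0,X)$, define
$$\Phi_t=\mathbb E\,M_t(x,K^\star x),\qquad q=\max_{i,j}\mathbb E\,|(F_i-F_j)x|^2_{W_j^{-1}}.$$
The expectation of (3) at $(x,K^\star x)$ gives
$$\Phi_t+\operatorname{tr}(P_tX)\le\Phi_{t-1}+q+\operatorname{tr}\big(P_t(X-I)\big).$$
Summing over $t$, we get
$$\Phi_T+\sum_{t=1}^T\operatorname{tr}P_t\le\Phi_0+qT.\tag{8}$$
Thus (7) holds with $c=a+b(\Phi_0+q)$.

**Step 2.** Assume (C2). Choose $0<r<1/(1+\sqrt m)$ and a norm with $\|F_ix\|_\circ\le r\|x\|_\circ$. We can then fix $\alpha$ with
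$$\Big(\frac r{1-r}\Big)^2<\alpha<\frac1m.$$
Let $g_t$ and $p_t$ be the maxima of $M_t(x,K^\star x)^{1/2}$ and $P_t(x)^{1/2}$ over the ball $\|x\|_\circ\le1$. Let $\bar q$ bound $Q_t(x,K^\star x)^{1/2}$ on this ball, for all pairs of systems. Put
$$D_t=\det R_t,\qquad\tau_t=\ln(D_t/D_{t-1}).$$
On the ball, $H_t(x,K^\star x)\le\bar q^2+r^2p_t^2$. Hence (3) gives
$$g_t^2\le g_{t-1}^2+\bar q^2+r^2p_t^2.\tag{9}$$

We next bound $p_t$ in terms of $\tau_t$. For $x$ in the ball, let $e=(K_{t-1}-K^\star)x$ and $v=R_t^{-1}R_{t-1}e$. Evaluate (3) at $(x,K^\star x+v)$, discard $M_t\ge0$, and apply the triangle inequality:
$$P_t(x)^{1/2}\le H_t(x,K^\star x)^{1/2}+\Big(|v-e|^2_{R_{t-1}}+|v|^2_{R_t-R_{t-1}}\Big)^{1/2}.$$
The expression in parentheses equals $e^\top(R_{t-1}-R_{t-1}R_t^{-1}R_{t-1})e$. The eigenvalues of $R_{t-1}^{1/2}R_t^{-1}R_{t-1}^{1/2}$ lie in $(0,1]$ and have product $\exp(-\tau_t)$. Each is therefore at least $\exp(-\tau_t)\ge1-\tau_t$. So the expression is at most $\tau_t|e|^2_{R_{t-1}}\le\tau_tg_{t-1}^2$. Maximizing over $x$, we find
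$$(1-r)p_t\le\bar q+\sqrt{\tau_t}\,g_{t-1}.$$
By Young's inequality and the choice of $\alpha$, there is $c_1\ge1$, depending only on $\bar q,r,\alpha$, such that
$$\bar q^2+r^2p_t^2\le\alpha\tau_tg_{t-1}^2+c_1.\tag{10}$$

Define $G_0=g_0^2$ and $G_t=(1+\alpha\tau_t)G_{t-1}+c_1$. By (9), (10) and induction,
$$g_t^2\le G_t,\qquad\max\{1,r^2p_t^2\}\le G_t-G_{t-1}.$$
Since norms on $\mathbb R^n$ are equivalent, there is $c_2$ with $\|H_t\|\le c_2(G_t-G_{t-1})$. Thus $S_T\le c_2G_T$.

On the other hand, $1+\alpha\tau_t\le(D_t/D_{t-1})^\alpha$, and $D_t\ge(\kappa t)^m$ by Lemma 2. Since $m\alpha<1$,
$$\frac{G_T}{D_T^\alpha}\le\frac{G_0}{D_0^\alpha}+c_1\sum_{t=1}^T(\kappa t)^{-m\alpha}\le c_3T^{1-m\alpha}.$$
By (4), $D_T\le(\|R_0\|+S_T)^m$. Combining these bounds gives
$$S_T/T\le c_2c_3\big(\|R_0\|+S_T/T\big)^{m\alpha}.$$
Using $m\alpha<1$ again, we conclude that $S_T/T$ is bounded. No constant depends on the schedule, so (7) follows.

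**Step 3.** Statement (R1) follows from Lemma 2, (4) and (7). If $t$ is counted in (R2), then Lemma 3 gives
$$\sum_{j=t+1}^{t+L}\frac{\|H_j\|}{\sqrt j}\ge\kappa.$$
Each $j$ occurs in at most $L$ of these sums. Summation by parts and (7) bound the number of such $t$ by
$$\frac L\kappa\sum_{j=1}^{T+L}\frac{\|H_j\|}{\sqrt j}\le\frac{cL}\kappa\sum_{j=1}^{T+L}\frac1{\sqrt j}\le\frac{2cL}\kappa\sqrt{T+L}.$$
For a cyclic schedule, take $L=N$.

**Step 4.** Write $(A,B)=(A_{i_t},B_{i_t})$, $F^-=A+BK_{t-1}$ and $F^+=A+BK_t$. Let $|z|=1$ with $z$ outside the spectrum of $F^-$. For $v\in\mathbb C^m$, the pair
$$x=(zI-F^-)^{-1}Bv,\qquad u=K_{t-1}x+v$$
is a $z$-sinusoid. Hence (5) gives $Y(z)^*R_tY(z)\succeq R_{t-1}$, where
$$Y(z)=I+(K_{t-1}-K_t)(zI-F^-)^{-1}B,\qquad\det Y(z)=\frac{\det(zI-F^+)}{\det(zI-F^-)}.$$
Take logarithms of determinants and average over the unit circle. By Jensen's formula and $h(F^+)=0$,
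$$2h(F^-)\le\ln\det R_t-\ln\det R_{t-1}.$$
Summing over $t$ and using (R1) proves (R3). □

**Remark 2.** Steps 1 and 3 follow the pattern of the perceptron mistake bound (Novikoff, 1962). The use of determinant ratios in Step 2 is borrowed from least squares (Lai and Wei, 1982). Step 4 is the discrete-time Bode integral argument (Sung and Hara, 1988).

**Remark 3.** Condition (C2) can hold when no gain satisfies (C1). Let $n=5$ and $m=1$. List the matrices $A=\sigma e_j^\top/\sqrt5$, where $\sigma\in\{\pm1\}^5$ and $e_j$ is a coordinate vector. Pair the $k$-th matrix with both $B=4^ke_1$ and $B=-4^ke_1$.

In the maximum norm each $A$ has norm $1/\sqrt5<1/2$, so (C2) holds with $K^\star=0$. For $|z|=1$, the response $(zI-A)^{-1}B$ has norm between $\frac23\,4^k$ and $2\cdot4^k$. These responses are thus distinct, and Assumption 1 holds.

If some gain satisfied (C1), averaging over the sign of $B$ would give $AXA^\top\prec X$, that is, $X_{jj}\,\sigma^\top X^{-1}\sigma<5$. Averaging over $j$ and $\sigma$ would give $\operatorname{tr}X\operatorname{tr}X^{-1}<25$, which contradicts the Cauchy-Schwarz inequality.

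The exponent in (R2) cannot be lowered for general schedules.

**Proposition 1.** *There are three scalar systems satisfying Assumption 1 and (C1), an example, a schedule and $c'>0$ with the following property. For all large $T$, the gain $K_{t-1}$ fails to stabilize system $i_t$ for at least $c'\sqrt T$ indices $t\le T$.*

*Proof:* See the appendix. □

We now turn to the constant in (C2). The obstruction is that export adopts any action with which all the systems reach the origin in one step, even if this is incompatible with stabilizing them all.

**Lemma 4.** *Let $\xi=(x,u)$ be real. If $\Gamma_{i_t}\xi=\Gamma_{i_{t-1}}\xi=0$, then*
$$R_t(u-K_tx)=R_{t-1}(u-K_{t-1}x).$$
*If $\Gamma_i\xi=0$ for all $i$, then $K_tx\to u$.*

*Proof:* In the first case $H_t\xi=0$, so (4) gives the identity. In the second case $u-K_tx=R_t^{-1}R_0(u-K_0x)$, which tends to zero by Lemma 2. □

**Theorem 2.** *Let $m\ge1$ and $1/(1+\lambda_m)<r<1$. In a suitable state dimension, there are finitely many pairs $(A_i,B_i)$ with $m$ inputs such that:*

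**(R1)** *Assumption 1 holds, and the closed loops under the zero gain have joint spectral radius at most $r$;*

**(R2)** *for all covariances $W_i\succ0$, all examples and all schedules, only finitely many indices $t$ have a gain $K_t$ that stabilizes the whole fleet.*

*Proof:* We construct the fleet in Step 1 and prove the two statements in Steps 2 and 3.

**Step 1.** Choose $\lambda$ with $r(1+\lambda)>1$, and an $m$-dimensional subspace $\mathcal Y\subseteq(\mathbb R^d,\|\cdot\|_\infty)$ onto which every projection has norm at least $\lambda$. Let $E$ be a $d\times m$ matrix with range $\mathcal Y$. Fix $\rho\in(1/(1+\lambda),r)$, and then a positive integer $\nu$ such that
$$\rho(1+2/\nu)<r,\qquad\rho(1+\lambda-2/\nu)>1,\qquad2\rho(1-1/\nu)\ne1.\tag{11}$$

The state is $x=(y,w)$. Here $w\in\mathbb R^d$, and $y$ has coordinates $y_{\sigma\ell}$ indexed by $\sigma\in\{\pm1\}^d$ and $\ell\in\{1,\dots,\nu\}$. Let $e_{\sigma\ell}$ be the corresponding coordinate vectors, and put
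$$Jy=\sum_{\sigma,\ell}y_{\sigma\ell}\,\sigma\in\mathbb R^d,\qquad\bar y_\sigma=\frac1\nu\sum_\ell y_{\sigma\ell}.$$
There is one system for each triple $i=(j,\sigma,\ell)$ with $1\le j\le d$. Its map $\Gamma_i$ is given by
$$\begin{aligned}y^+&=\rho\big[(Eu-Jy)_j+(1+\sigma_j)(y_{\sigma\ell}-\bar y_\sigma)\big]e_{\sigma\ell},\\ w^+&=\varepsilon_i(Eu-Jy),\end{aligned}\tag{12}$$
where the $\varepsilon_i$ are distinct numbers in $(0,\,r-\rho(1+2/\nu))$.

**Step 2.** Set $u=0$. Without its $\bar y_\sigma$ term, the bracket in (12) is a linear form in $y$ with coefficients $\pm1$. That term changes each coefficient by at most $2/\nu$. Also, $\|Jy\|_\infty\le\|y\|_1$. Hence each $A_i$ has norm at most $r$ with respect to $\|y\|_1+\|w\|_\infty$. In particular, each system is stabilizable.

Suppose that $(y,w,u)$ is a $z$-sinusoid of system $i=(j,\sigma,\ell)$ and of another system. Since the $\varepsilon_i$ are distinct, $Eu=Jy$ and $w=0$. By (12), $y$ is a multiple of $e_{\sigma\ell}$, and so
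$$zy=\rho(1+\sigma_j)(1-1/\nu)\,y.$$
The last condition in (11) forces $y=0$. Then $Eu=0$, so $u=0$. This proves (R1).

**Step 3.** Let $\mathcal U$ be the space of vectors $y$ whose coordinates do not depend on $\ell$. If $y\in\mathcal U$ and $Jy=Eu$, then every system maps $(y,w,u)$ to zero, for any $w$. Write $K_t=[K_t^y\ K_t^w]$. Lemma 4 gives
$$K_t^w\to0,\qquad K_t^yy\to u\quad\text{whenever }y\in\mathcal U\text{ and }Jy=Eu.\tag{13}$$

Under a gain $K$, the closed loop of system $i=(j,\sigma,\ell)$ has trace $\zeta_i(K)+\varepsilon_i\operatorname{tr}(EK^w)$, where
$$\zeta_i(K)=\rho\Big[1-\frac{1+\sigma_j}\nu+(EK^ye_{\sigma\ell})_j\Big].$$
Suppose that $K_t$ stabilizes the fleet for infinitely many $t$. Along these indices all the traces are bounded. Since $K_t^w\to0$ and $E$ is injective, the gains are bounded too. Let $K$ be one of their limit points.

All closed loops under $K$ have spectral radius at most one. As $K^w=0$, each is block triangular, and its $y$-block vanishes outside one row. Thus $\zeta_i(K)$ is an eigenvalue, and
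$$|\zeta_i(K)|\le1\quad\text{for all }i.\tag{14}$$

The map $J$ sends $\mathcal U$ onto $\mathbb R^d$, and $K^y$ vanishes on $\mathcal U\cap\ker J$ by (13). Hence $EK^y=\Pi J$ on $\mathcal U$ for a linear map $\Pi:\mathbb R^d\to\mathcal Y$. By (13) again, $\Pi$ is the identity on $\mathcal Y$. It is therefore a projection onto $\mathcal Y$, so there are $j$ and $\sigma$ with $(\Pi\sigma)_j\ge\lambda$.

The vector $\nu^{-1}\sum_\ell e_{\sigma\ell}$ belongs to $\mathcal U$, and $J$ maps it to $\sigma$. Consequently,
$$\frac1\nu\sum_\ell\zeta_{(j,\sigma,\ell)}(K)\ge\rho(1-2/\nu+\lambda)>1.$$
This contradicts (14). □

Call $r$ *sufficient for $m$ inputs* if the following holds for every $m$-input fleet that satisfies Assumption 1 and admits a gain with closed-loop joint spectral radius at most $r$: cyclic export, from any example, gives a common stabilizing gain at infinitely many steps. Let $r_m$ be the supremum of the sufficient values. Theorems 1 and 2 give the following.

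**Corollary 1.** *For every $m\ge1$,*
$$\frac1{1+\sqrt m}\le r_m\le\frac1{1+\lambda_m}.$$
*In particular, $r_1=1/2$, $0.414<r_2<0.429$ and $0.366<r_3<0.382$. Moreover, $r_m=\Theta(m^{-1/2})$ and $\liminf_m\sqrt m\,r_m=1$.*

Finally, Lemma 2 shows that the covariance of the policy tends to zero. This can be prevented by the actuation constraint $\operatorname{Cov}(u\mid x)\succeq\eta^2I$. It is equivalent to the family of expectation constraints $\mathbb E[(v^\top u-\beta)^2\mid x]\ge\eta^2$, for $|v|=1$ and $\beta\in\mathbb R$.

**Proposition 2.** *Let Assumption 1 and (C1) hold, and let $c$ be the constant of Step 1 in the proof of Theorem 1. Suppose that every export is subject to $\operatorname{Cov}(u\mid x)\succeq\eta^2I$, with $\eta>0$. Then, for every schedule, $K_{t-1}$ fails to stabilize system $i_t$ for at most*
$$\frac{2c}{\kappa}\sqrt T+\frac{c\,\eta}{\sqrt\kappa}\,T$$
*indices $t\le T$.*

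*Proof:* See the appendix. □

## 5 An algorithm from Theorem 1

Theorem 1 yields a procedure for simultaneous stabilization. Each update uses only the current policy and the models of the sender and the receiver.

**Algorithm 1.**

*Input:* a fleet, a cyclic schedule and an example $(K_0,R_0)$. Set $t=0$.

While $K_t$ fails to stabilize some system:

1. Set $t\leftarrow t+1$.
2. Solve the Riccati equation of system $i_t$ with stage cost $M_{t-1}+Q_t$, obtaining $P_t$.
3. Set $H_t=Q_t+\Gamma_{i_t}^\top P_t\Gamma_{i_t}$.
4. Set $R_t=R_{t-1}+[H_t]_{uu}$ and $K_t=R_t^{-1}\big(R_{t-1}K_{t-1}-[H_t]_{ux}\big)$.

*Output:* $K_t$.

Under the hypotheses of Theorem 1, the algorithm stops after at most $8(cN/\kappa)^2$ exports. Indeed, $c\ge\kappa$ by (R1), so this number exceeds $N$. If $K_0,\dots,K_{T-1}$ all fail and $T\ge N$, then (R2) gives $T\le(2cN/\kappa)\sqrt{2T}$, which is the stated bound. The gain $K^\star$, the matrix $X$ and the norm $\|\cdot\|_\circ$ appear only in the analysis.

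## 6 Numerical examples

Both examples can be evaluated by hand.

**Two vehicle models.** Gagliardi and Russo (2022) fit two scalar Gaussian models to driving data, with coefficients $(A,B)=(0.9820,\,0.2591)$ and $(0.9811,\,0.2723)$. Consider export back and forth between these models, from any stabilizing linear Gaussian example.

The predicted means agree exactly when $u=3x/44$, and both closed-loop poles are then approximately $0.99967$. Hence Assumption 1 holds, and (C1) holds with $K^\star=3/44$ and $q=0$. By (8) and Lemma 2,
$$|K_t-3/44|=O(t^{-1/2}).$$
All late gains therefore stabilize both models. However, the limit is a ratio of differences between fitted coefficients, and it does not depend on the example policy.

**Losing a robust policy.** Let $n=3$ and $m=1$, and consider the three systems
$$\Gamma_i(x,u)=\tfrac45\,(u+2x_i-x_1-x_2-x_3)\,e_i,\qquad i=1,2,3.$$
A common sinusoid of two of them has $x=0$, and then $u=0$. So Assumption 1 holds. The gain $K_0=0$ contracts the $\ell_1$ norm by the factor $4/5$, and thus stabilizes the fleet even under arbitrary switching.

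All three systems map $x=(1,1,1)$, $u=1$ to zero. By Lemma 4, the sum of the entries of $K_t$ tends to $1$. System $i$ has the closed-loop pole $\frac45(1+K_te_i)$, and the mean of these three poles tends to $16/15$. Every sufficiently late policy therefore destabilizes a member of the fleet.

## 7 Conclusions

For linear Gaussian fleets satisfying Assumption 1, cyclic export finds common stabilizing gains whenever the fleet is quadratically stabilizable, or some gain gives it joint spectral radius below $1/(1+\sqrt m)$. Stabilizability under arbitrary switching is not enough, and for one input the critical radius is exactly $1/2$.

We have not determined $r_m$ exactly for $m\ge2$, and we do not claim that the gains converge in general. The lower bound in Proposition 1 uses a non-cyclic schedule, so cyclic schedules may admit a better rate. Nonlinear systems, estimated densities and general actuation constraints also remain open.

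## A Appendix: proofs of the technical results

### A.1 Proof of Lemma 1

Suppose inductively that $K_{t-1}$ stabilizes system $i_{t-1}$. The divergence between the two transition densities at $\xi$ is $Q_t(\xi)/2$ plus a constant. We use the backward recursion of Kárný (1996) and of Gagliardi and Russo (2022, Theorem 1), which follows from the chain rule for the divergence.

Suppose that the optimal cost with $j$ stages left is $P^{(j)}/2$ plus a constant. Up to constants, the preceding stage chooses a density $\varphi$ for $u$ that minimizes
$$\int\varphi\ln\varphi+\tfrac12\,\mathbb E_\varphi\big[M_{t-1}(\xi)+Q_t(\xi)+P^{(j)}(\Gamma_{i_t}\xi)\big].\tag{15}$$
The minimizer is proportional to the exponential of $-1/2$ times the bracket, so it is Gaussian. Integration over $u$ shows that the new optimal cost is $P^{(j+1)}/2$ plus a constant, where $P^{(j+1)}$ is given by (1) with $\Lambda=M_{t-1}+Q_t$.

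We check the hypothesis of Property 1. Let $\Lambda(\xi)=0$ and $\Gamma_{i_t}\xi=zx$ with $|z|\ge1$. Then $u=K_{t-1}x$ and $\Gamma_{i_{t-1}}\xi=zx$. Since $K_{t-1}$ stabilizes system $i_{t-1}$, we get $\xi=0$.

Thus $P^{(j)}\to P_t$, and the first policy converges to the Gaussian proportional to $\exp(-(M_{t-1}+H_t)/2)$. Its gain $K_t$ stabilizes system $i_t$. Completing the square in $u$ in the fixed-point equation gives (3). □

### A.2 Proof of Proposition 1

Take $W_i=1$ and
$$(A_1,B_1)=(0,\tfrac14),\qquad(A_2,B_2)=(0,-\tfrac14),\qquad(A_3,B_3)=(2,-1).$$
The pairs of systems $\{1,2\}$, $\{1,3\}$ and $\{2,3\}$ agree only on the lines $u=0$, $u=8x/5$ and $u=8x/3$, respectively. The corresponding poles are $0$, $2/5$ and $-2/3$, so Assumption 1 holds. Condition (C1) holds with $K^\star=2$. Hence $R_t=\Theta(t)$ by Theorem 1.

Let $i_0=3$, $K_0=2$ and $R_0=1$. Set $i_t=3$ if $K_{t-1}\le1$. Otherwise let $i_t$ be the least element of $\{1,2\}\setminus\{i_{t-1}\}$. System 3 is stabilized exactly by the gains in $(1,3)$. So this rule defines a schedule, and each visit to system 3 is a failure.

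Each $H_t$ is a nonnegative combination of forms $(u-kx)^2$ with $k\in\{0,8/5,2,8/3\}$. By (4), $K_t$ is a weighted mean of $K_{t-1}$ and these numbers. Therefore
$$0\le K_t\le8/3,\qquad|K_t-K_{t-1}|=O\big((1+P_t)/t\big).\tag{16}$$
If $i_t\in\{1,2\}$, keeping the gain $K_{t-1}$ gives a pole of modulus at most $2/3$ and a stage cost $O(x^2)$. Thus $P_t=O(1)$ and $|K_t-K_{t-1}|=O(1/t)$.

Suppose that $t\ge1$ and $i_t=3$. Then $t\ge2$ and $i_{t-1}\ne3$, so $K_{t-2}>1$. It follows that $1-O(1/t)\le K_{t-1}\le1$. The trial gain $1+t^{-1/2}$ gives the pole $1-t^{-1/2}$. Its stage cost is $O(x^2)$, because $R_{t-1}=O(t)$. Hence $P_t=O(\sqrt t)$, and two applications of (16) give
$$K_{t+1}\le1+O(t^{-1/2}).$$

The exports from $t+2$ until the next visit to system 3 are between systems 1 and 2, which both map $(1,0)$ to zero. Along this stretch, Lemmas 4 and 2 give
$$K_s=\frac{R_{t+1}}{R_s}K_{t+1}\le\frac{1+O(t^{-1/2})}{1+\kappa(s-t-1)/R_{t+1}}.$$
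Since $R_{t+1}=O(t)$, the next visit occurs within $O(\sqrt t)$ exports. The identity $K_s=R_1K_1/R_s$ on the initial stretch shows that a first visit occurs. The successive visit times thus satisfy $\sqrt{t_{k+1}}\le\sqrt{t_k}+O(1)$, which proves the claim. □

### A.3 Proof of Proposition 2

For a given mean and covariance, a Gaussian minimizes (15). The objective then splits into a term in the mean and a term in the covariance, and the latter does not depend on $x$. The constraint therefore leaves the recursion (1) and the formula for the gain unchanged.

Let $\tilde R_t=R_{t-1}+[H_t]_{uu}$. The exported covariance minimizes $\operatorname{tr}(\tilde R_t\Sigma)-\ln\det\Sigma$ over $\Sigma\succeq\eta^2I$. By Hadamard's inequality in an eigenbasis of $\tilde R_t$, the precision $R_t$ is obtained by capping the eigenvalues of $\tilde R_t$ at $\eta^{-2}$.

Identities (3)–(5) hold with $\tilde R_t$ in place of $R_t$. The proof of Lemma 2 gives $\tilde R_t\succeq R_{t-1}+\kappa I$. By induction,
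$$\tilde R_t\succeq R_t\succeq\min\{\kappa t,\eta^{-2}\}I.$$
If $K_{t-1}$ fails to stabilize system $i_t$, then (6), applied to this single export, gives
$$\|H_t\|\ge\min\{\kappa\sqrt t,\ \sqrt\kappa/\eta\}.$$
Capping the precision can only decrease $\Phi_t$, so (8) and (7) remain valid. The number of failures is thus at most
$$\sum_{t=1}^T\|H_t\|\Big(\frac1{\kappa\sqrt t}+\frac\eta{\sqrt\kappa}\Big)\le\frac{2c}\kappa\sqrt T+\frac{c\,\eta}{\sqrt\kappa}\,T.\qquad\square$$
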